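\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\newcommand{\G}{\mathcal{G}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Low}{\mathit{Low}}
\newcommand{\High}{\mathit{High}}
\newcommand{\Shift}{\mathsf{Shift}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\NP}{\textbf{NP}}
\newcommand{\coNP}{\textbf{coNP}}

\begin{document}

\title{Limit Objectives in Multi-Counter Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask whether the limit objectives of one-counter simple stochastic games
remain decidable when they are applied to the largest of several integer
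counters. These objectives ignore the initial counter values and all bounded
errors, and the games have no zero tests. The answer is nevertheless negative.
With five counters it is undecidable whether player Max can force the
$\liminf$ of the largest counter to be $-\infty$ almost surely, even under the
promise that otherwise player Min can force it to be $+\infty$ almost surely.

The cause is degenerate zero-drift noise. Call a game \emph{noisy} if no
recurrent class of a pair of pure memoryless strategies keeps a convex
combination of the counters bounded. For noisy games and the $-\infty$
objective we prove a half-space criterion in the style of Blackwell, show that
Min has a pure memoryless optimal strategy, and place the quantitative problem
in \coNP{}, for any number of counters. The same holds for non-stochastic games
and for minimizing Markov decision processes, and for the latter the problem is
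\coNP{}-complete. In general games the criterion fails, and Min needs infinite
memory, already with two counters.
\end{abstract}

\section{Introduction}\label{sec:intro}

Markov decision processes and stochastic games with an unbounded counter are
among the simplest infinite-state models that combine control with chance, and
their algorithmic theory is well developed (see, e.g.,
\cite{BBEKW10,BBE10,BBEK13,BBDGS18}). Much of it rests on \emph{limit
objectives}, which ask where the counter goes in the long run. Such objectives
do not depend on the initial counter value and can be solved on the finite
control graph.

This paper is about the same objectives in games with several counters. A
\textbf{$d$-counter simple stochastic game (SSG)} is played on a finite graph.
Each state is \emph{random} or belongs to one of two players, \emph{Max} and
\emph{Min}, and each edge adds a vector from $\{-1,0,1\}^d$ to $d$ integer
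counters. The counters never restrict the moves. An objective is a set of runs
whose probability Max wants to be large and Min wants to be small. If Min has
no states, the game is a \emph{maximizing} Markov decision process (MDP), and
if Max has none, it is a \emph{minimizing} MDP. A \emph{qualitative} problem
asks whether the value of the game is $1$ (or $0$), and a \emph{quantitative}
problem compares the value with a given rational number.

For $d=1$, Br\'azdil, Bro\v{z}ek and Etessami~\cite{BBE10} singled out two limit
objectives: the $\liminf$ of the counter is $-\infty$, or it is $+\infty$. They
proved that both players have pure memoryless optimal strategies and that the
quantitative problems are in $\NP\cap\coNP$. Their results on termination
follow from this. The delicate case is that of zero drift. A fair random walk
has $\liminf$ equal to $-\infty$ and a bounded counter does not, although both
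have mean payoff $0$.

Let $S_n\in\Z^d$ be the counter vector after $n$ steps, and let $\max S_n$ be
its largest coordinate. We apply the two objectives to this coordinate:
\[
\Low:=\{\liminf_{n\to\infty}\max S_n=-\infty\},\qquad
\High:=\{\liminf_{n\to\infty}\max S_n=+\infty\}.
\]
A run is in $\Low$ exactly when, whatever the initial counter values, there is
a moment at which all counters are non-positive \emph{together}. So $\Low$ is
to simultaneous termination what the first objective of~\cite{BBE10} is to
termination.

Are these objectives still decidable? There are good reasons to expect so. The
games have no zero tests, an error of bounded size never matters, and the
target region is convex. Moreover, conjunctions of mean-payoff objectives are
decidable in stochastic games~\cite{CD16}. Our main result says that they are
not.

\begin{theorem}{\bf (Undecidability)}\label{thm:undec}
No algorithm, given a $5$-counter SSG and an initial state, distinguishes the
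following two cases, even if one of them is promised to hold:
\begin{enumerate}
\item Max has a strategy that ensures $\Low$ with probability $1$;
\item Min has a strategy that ensures $\High$ with probability $1$.
\end{enumerate}
\end{theorem}

\noindent
Thus the qualitative problems for both objectives are undecidable, and their
values cannot be approximated with an error below $1/2$. The proof also shows
that P\'olya's question of recurrence versus transience is undecidable for
walks in $\Z^4$ steered by two players (Corollary~\ref{cor:polya}).

Randomness enters the proof through one gadget. To make errors count, Min must
be able to choose an arbitrarily large unit of measurement, but he must not be
able to stall forever. A fair random walk provides exactly this. Min can wait
until the walk is far from $0$, but if he waits forever it returns to $0$
infinitely often, and this lets Max win.

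The gadget needs noise that moves some combinations of the counters and leaves
others fixed. Our second result shows that, for $\Low$, this is essential. Let
$\Delta$ be the set of non-negative vectors in $\R^d$ with coordinate sum $1$.
Each $f\in\Delta$ defines a single counter $f\cdot S_n\le\max S_n$, and an
objective
\[
\Low_f:=\{\liminf_{n\to\infty}f\cdot S_n=-\infty\}\ \supseteq\ \Low .
\]
A \emph{component} is a bottom strongly connected component (BSCC) of the
Markov chain induced by a pair of pure memoryless strategies. It is
\emph{$f$-flat} if $f\cdot S_n$ stays bounded in it. A game is \textbf{noisy} if
no component is $f$-flat for any $f\in\Delta$. For example, every game becomes
noisy if after each move a fair $\pm1$ is added to a randomly chosen counter.

\begin{theorem}{\bf (Decidable cases)}\label{thm:dec}
Consider $d$-counter SSGs, with $d$ part of the input, that are promised to be
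{\rm (i)} noisy, {\rm (ii)} without random states, or {\rm (iii)} minimizing
MDPs.
\begin{enumerate}
\item $\Low$ has value $1$ in all states if and only if, for every rational
$f\in\Delta$, the objective $\Low_f$ has value $1$ in all states.
\item Min has a pure memoryless optimal strategy for $\Low$. The values are
rational and have polynomial bit length.
\item Deciding whether the value of $\Low$ is ${\ge}\nu$ (or ${>}\nu$), for a
given rational $\nu$, is in \coNP{}. It is \coNP{}-hard already in case {\rm
(iii)}, with the value promised to be $0$ or $1$. For noisy maximizing MDPs the
value is computable in polynomial time.
\end{enumerate}
\end{theorem}

\noindent
Item~1 resembles Blackwell's half-space criterion~\cite{Bla56}, but it concerns
$S_n$ itself and not the average $S_n/n$. When all drifts vanish, Max can only
win through fluctuations of order $\sqrt n$. He must therefore combine his
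one-counter strategies while losing no more than $O(\sqrt n)$ in $n$ steps.
Case~(ii) is essentially known from multi-dimensional mean-payoff games, and we
include it for contrast.

A central step in~\cite{BBE10} is the proof that, with one counter, Min needs
no memory. Outside the three classes above this fails as soon as a second
counter is added.

\begin{theorem}{\bf (Two counters)}\label{thm:two}
There is a $2$-counter SSG in which, in every state, $\Low_f$ has value $1$ for
all rational $f\in\Delta$ and $\Low$ has value $0$. Against each finite-memory
strategy of Min, however, Max can achieve $\Low$ with probability $1$.
\end{theorem}

\paragraph{Related work.}
We know of no earlier study of $\Low$ for $d\ge2$. The closest decidability
results concern conjunctions of mean-payoff objectives, in non-stochastic
games~\cite{VCDHRR15,CV13}, in MDPs~\cite{BBCFK14}, and in stochastic
games~\cite{CD16}. These objectives do not see sublinear fluctuations.
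Corollary~\ref{cor:mp} shows that in noisy games $\Low$ has the same value as
one of them.

Multi-dimensional total-payoff games are undecidable~\cite{CDRR15}, but there
the thresholds are fixed and an error of one unit can decide the game.
Velner~\cite{Vel15} proved undecidability of non-stochastic games with Boolean
combinations of $\liminf$ and $\limsup$ averages. We borrow from his proof the
division of the play into rounds of resetting, simulating and challenging, and
the encoding of a counter as a multiple of a large unit. In his games the
Boolean condition itself prevents stalling. By Theorem~\ref{thm:dec}(ii), no
non-stochastic construction can work for $\Low$.

Half-space arguments were adapted to Markovian dynamics, under a recurrence
assumption, by Shimkin and Shwartz~\cite{SS93}, and to games on graphs by
Chatterjee and Velner~\cite{CV13}. The error bounds for the strategies
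of~\cite{CV13} exceed order $\sqrt n$ (see \cite[Section~4.3]{JLS15}). Our
strategy follows the gradient of a potential, as in~\cite{HM01}, and it
postpones switches until the counters may have moved far, an idea used for
energy games in~\cite{JLS15}. The passage from qualitative to quantitative
analysis through value-preserving edges is standard~\cite{GH10,GK23}. Finally,
it is known that an adaptive choice among zero-drift steps can change the
recurrence of a walk~\cite{PPS13}. Theorem~\ref{thm:two} exploits an effect of
this kind.

\paragraph{Open problems.}
We do not know whether $\Low$ is decidable for general games with two, three or
four counters. Our reduction needs both players, so decidability also remains
open for maximizing MDPs that have flat components. Theorem~\ref{thm:dec}
concerns only $\Low$, and we leave open whether $\High$ is decidable for noisy
games.

\paragraph{Outline of paper.}
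Section~\ref{sec:prelim} collects definitions and known facts.
Section~\ref{sec:dec} proves Theorem~\ref{thm:dec} and presents the game of
Theorem~\ref{thm:two}. Section~\ref{sec:undec} proves Theorem~\ref{thm:undec}
and can be read independently. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A {\bf $d$-counter SSG} $\G$ consists of a finite directed multigraph $(V,E)$ in
which every state has an outgoing edge, a partition of $V$ into states of Max,
states of Min and random states, a positive rational probability distribution
on the edges leaving each random state, and rewards $r:E\to\{-1,0,1\}^d$.
\end{definition}

A \emph{run} is an infinite path $v_0e_0v_1e_1\cdots$, and
$S_n:=\sum_{k<n}r(e_k)$. In constructions we allow larger integer rewards. Such
an edge stands for a path with unit rewards, which changes the trajectory by a
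bounded amount and so affects none of our objectives. A \emph{coin} $w$ is a
random state with two parallel edges of probability $1/2$ and rewards $w$ and
$-w$.

A \emph{strategy} maps each history that ends in a state of its player to a
distribution on the outgoing edges. It is \emph{pure} if it never randomizes,
and \emph{memoryless} if it depends only on the last state. It has \emph{finite
memory} if it depends only on the last state and on the state of a
deterministic finite automaton that reads the history. Strategies $\sigma$ of
Max and $\pi$ of Min give a probability measure $\Pr^{\sigma,\pi}_s$ on the runs
from $s$. The \emph{value} of a Borel objective $O$ is
\[
\Val^O(s):=\sup_\sigma\inf_\pi\Pr^{\sigma,\pi}_s(O)
=\inf_\pi\sup_\sigma\Pr^{\sigma,\pi}_s(O),
\]
where the equality is Martin's theorem~\cite{Mar98}. A strategy is
\emph{optimal} if it guarantees the value from every state. Our objectives are
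\emph{tail} objectives: they are unaffected by adding or removing a finite
prefix. Hence the value of a state is the maximum, minimum or average of the
values of its successors, according to its type.

For rational $f$, scaling the rewards and subdividing edges turns $\Low_f$ into
a one-counter objective. This gives the following.

\begin{fact}\label{fact:bbe}
(See \cite[Proposition~1]{BBE10}.) For rational $f\in\Delta$, both players have
pure memoryless optimal strategies for $\Low_f$.
\end{fact}

The \emph{drift} $\mu_B\in\R^d$ of a component $B$ is the expected reward of one
step under its stationary distribution. Note that $B$ is $f$-flat exactly when
the total reward of each of its cycles is orthogonal to $f$. We call $B$
\emph{$f$-falling} if $f\cdot\mu_B\le0$ and $B$ is not $f$-flat.

\begin{fact}\label{fact:comp}
In a component $B$, the probability of $\Low_f$ is $1$ if $B$ is $f$-falling,
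and $0$ otherwise.
\end{fact}

\noindent
Indeed, the changes of $f\cdot S_n$ between consecutive visits to a fixed state
are i.i.d. Their mean has the sign of $f\cdot\mu_B$, and they vanish identically
exactly when $B$ is $f$-flat. The law of large numbers and the oscillation of
non-trivial centred random walks \cite[Chapter~8]{Chu01} give the claim.

Drifts are rational, and flatness need only be checked on simple cycles. So the
set of $f\in\Delta$ for which $B$ is $f$-falling is a Boolean combination of
rational half-spaces. Consequently:
\begin{quote}
(R) If some $f\in\Delta$ satisfies a Boolean combination of conditions ``$B$ is
$f$-falling'', then some rational $f\in\Delta$ does.
\end{quote}

Fixing a pure memoryless strategy $\pi$ of Min deletes his other edges and
yields an MDP $\G^\pi$, and likewise for Max. An \emph{end component} of an MDP
is a strongly connected subgraph that has at least one edge and contains all
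edges leaving its random states. Maximal ones are called \emph{MECs}. A
\emph{flow} is a probability vector $(x_e)$ on the edges that has equal inflow
and outflow at every state, and that splits at random states according to
their probabilities. Its drift is $\sum_ex_er(e)$.

\begin{fact}\label{fact:mdp}
(See, e.g., \cite{Put94,dA97}.) In a finite MDP the following hold.
\begin{enumerate}
\item Under any strategy, almost every run eventually uses only the edges of
one MEC. The MECs and the maximal reachability probabilities are computable in
polynomial time.
\item The drifts of flows form the convex hull of the drifts of components.
\item If $f\cdot\mu_B\le0$ for all components $B$, then there is $h:V\to\R$ such
that $f\cdot r(e_n)+h(v_{n+1})-h(v_n)$ has non-positive conditional expectation
at every step, under every strategy.
\end{enumerate}
\end{fact}

\section{Decidable cases}\label{sec:dec}

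This section proves Theorem~\ref{thm:dec}. We begin with a sufficient condition
for Max to win, valid in every game. A pure memoryless strategy $\sigma$ of Max
is \emph{$f$-good} if all components of the MDP $\G^\sigma$ are $f$-falling.
Polytopes are always closed and convex.

\begin{proposition}\label{prop:cover}
Suppose that $\Delta$ is the union of polytopes $P_1,\dots,P_m$, and that for
each $j$ Max has a strategy $\sigma_j$ that is $f$-good for all $f\in P_j$. Then
Max can ensure $\Low$ with probability $1$ from every state.
\end{proposition}

The proof uses a smooth approximation of $\max$ whose gradient stays in a single
polytope on each small ball. It is constructed in
Appendix~\ref{app:potential}. We write $|\cdot|$ for the Euclidean norm.

\begin{lemma}\label{lem:potential}
If $\Delta$ is the union of polytopes $P_1,\dots,P_m$, then there are $\eta>0$
and a smooth function $\Phi:\R^d\to\R$ such that:
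\begin{enumerate}
\item $\Phi(x)-\max x$ and the Hessian of $\Phi$ are bounded on $\R^d$;
\item for every $x$ there is an index $j(x)$ such that
$\nabla\Phi(x')\in P_{j(x)}$ whenever $|x'-x|\le\eta$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Proposition~\ref{prop:cover}.}
By triangulating, we may assume that each $P_j$ is a simplex. Put $N:=|V|$.
Constants in $O(\cdot)$ depend only on the game and the cover, and $\F_n$
denotes the history after $n$ steps.

\smallskip\noindent\emph{Corrected rewards.}
For each vertex $f$ of $P_j$, apply Fact~\ref{fact:mdp}(3) to $\G^{\sigma_j}$ to
get a function $h_f$. The vertices of $P_j$ are affinely independent points of
$\Delta$, hence linearly independent. So there is $H_j:V\to\R^d$ with
$f\cdot H_j(v)=h_f(v)$ for every vertex $f$ and state $v$. For an edge $e$ from
$v$ to $v'$, put $\xi_j(e):=r(e)+H_j(v')-H_j(v)$. By linearity, while Max follows
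$\sigma_j$,
\begin{equation}\label{eq:mean}
\E\big[f\cdot\xi_j(e_n)\mid\F_n\big]\le0\qquad\text{for all }f\in P_j .
\end{equation}

We claim that there is $c>0$ such that, when Max follows $\sigma_j$, for every
initial state and every strategy of Min,
\begin{equation}\label{eq:var}
\E\sum_{n<N}\big(f\cdot\xi_j(e_n)\big)^2\ge c\qquad\text{for all }f\in P_j .
\end{equation}
The minimum of the left side over Min's strategies is given by $N$ steps of
dynamic programming, so it is continuous in $f$. By compactness it suffices to
show that it is never $0$.

Suppose it is $0$ for some $f$. Let $U_k$ be the set of states from which Min
can make sure that the next $k$ edges all satisfy $f\cdot\xi_j(e)=0$. Then
$V=U_0\supseteq\dots\supseteq U_N\neq\emptyset$, so $U_k=U_{k+1}\ne\emptyset$ for
some $k$. Hence Min has a pure memoryless strategy that keeps the play in $U_k$
and uses only such edges. The terms $H_j$ cancel along cycles, so the resulting
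components inside $U_k$ are $f$-flat. This contradicts the $f$-goodness of
$\sigma_j$.

\smallskip\noindent\emph{One attempt.}
Take $\Phi$ and $\eta$ from Lemma~\ref{lem:potential}, and let $R$ be a large
integer. An \emph{attempt} lasts $NR^2$ steps, and we measure time and $S_n$ from
its start. It is divided into phases of $N\lfloor\eps R\rfloor$ steps, where
$\eps:=\eta/(2N\sqrt d)$. In a phase that starts at time $n_0$, Max follows
$\sigma_j$ for $j=j(S_{n_0}/R)$. For the steps $n$ of this phase, put
\[
Z_n:=S_n+H_j(v_n),\qquad f_n:=\nabla\Phi(Z_n/R),\qquad \xi_n:=\xi_j(e_n).
\]
For large $R$ we have $|Z_n-S_{n_0}|\le\eta R$, and so $f_n\in P_j$. By
\eqref{eq:mean}, the process $X_n:=\sum_{k<n}f_k\cdot\xi_k$ is a supermartingale.
Its increments are bounded by a constant $K$.

The function $\Phi_R(x):=R\,\Phi(x/R)$ is $1$-Lipschitz, has Hessian $O(1/R)$,
and differs from $\max x$ by $O(R)$. Taylor's formula gives
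\[
\Phi_R(Z_n+\xi_n)\le\Phi_R(Z_n)+f_n\cdot\xi_n+O(1/R).
\]
Moreover $Z_{n+1}=Z_n+\xi_n$, except for an error of $O(1)$ at each of the $O(R)$
changes of phase. Summing, we obtain a constant $C$ such that, on every run,
\begin{equation}\label{eq:track}
\max S_n\le X_n+CR\qquad\text{for all }n\le NR^2 .
\end{equation}

\smallskip\noindent\emph{Fluctuations.}
Let $\theta:=\lambda/R$, with a constant $\lambda>0$ to be chosen below, and let
$R$ be so large that $\theta KN\le1/2$. Consider a block of $N$ steps that starts
at a multiple $b$ of $N$. It lies within one phase, and $f_n=f_b+O(1/R)$
throughout it. By \eqref{eq:var}, for large $R$,
\[
\E\Big[\sum_{b\le n<b+N}(X_{n+1}-X_n)^2\ \Big|\ \F_b\Big]\ge c/2 .
\]
Within the block, $Y_n:=e^{-\theta(X_n-X_b)}$ is at least $1/2$. Since
$e^{-t}\ge1-t+t^2/4$ for $|t|\le1$ and $X$ is a supermartingale,
\[
\E[Y_{n+1}-Y_n\mid\F_n]\ge\frac{\theta^2}{8}\,\E[(X_{n+1}-X_n)^2\mid\F_n].
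\]
Therefore $\E[Y_{b+N}\mid\F_b]\ge\gamma:=1+c\theta^2/16$, and
$\gamma^{-k}e^{-\theta X_{kN}}$ is a submartingale for $0\le k\le R^2$.

Let $\tau$ be the least $k\le R^2$ with $X_{kN}\le-(C+1)R$, or $\infty$ if there
is none. For $k\le\min(\tau,R^2)$ we have
$e^{-\theta X_{kN}}\le D:=e^{\lambda(C+1)+1}$. Optional stopping yields
\[
1\le D\,\big(\Pr(\tau<\infty)+\gamma^{-R^2}\big).
\]
As $R\to\infty$, the term $\gamma^{-R^2}$ tends to $e^{-c\lambda^2/16}$. Choose
$\lambda$ with $De^{-c\lambda^2/16}\le1/4$. Then $\Pr(\tau<\infty)\ge1/(2D)$ for
all large $R$. By \eqref{eq:track}, with at least this probability there is a
moment of the attempt at which all counters have dropped by at least $R$. The
bound holds for every initial state and every strategy of Min.

\smallskip\noindent\emph{Repeated attempts.}
Max makes attempts forever. In the $k$-th he takes $R$ large enough for the
estimates above, and at least $k$ plus the current largest counter. Given the
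past, this attempt brings all counters to $-k$ or below with probability at
least $1/(2D)$. By L\'evy's conditional Borel--Cantelli lemma, almost surely
infinitely many attempts succeed. \qed

\medskip
Call a game \emph{tame} if it belongs to one of the classes (i)--(iii) of
Theorem~\ref{thm:dec}. A \emph{subgame} is obtained by deleting states and edges
so that each remaining state keeps an outgoing edge, and each remaining random
state keeps all of them. Components of a subgame are components of the game, so
subgames of tame games are tame.

\begin{lemma}\label{lem:dichotomy}
In a tame game, either Max can ensure $\Low$ with probability $1$ from every
state, or $\Val^{\Low_f}(s)=0$ for some rational $f\in\Delta$ and some state $s$.
\end{lemma}

\begin{proof}
Suppose that the second alternative fails. For rational $f$, the optimal
strategy of Max from Fact~\ref{fact:bbe} is $f$-good. Otherwise, by
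Fact~\ref{fact:comp}, it would achieve probability $0$ from some state against
some strategy of Min. By (R), every real $f\in\Delta$ also has an $f$-good
strategy. So the finitely many sets
$Q_\sigma:=\{f\in\Delta\mid\sigma\text{ is $f$-good}\}$ cover $\Delta$.

In case (i), $Q_\sigma$ is the polytope defined by $f\cdot\mu_B\le0$ for all
components $B$ of $\G^\sigma$. In case (ii), components are cycles, and a cycle
$B$ is $f$-falling iff $f\cdot\mu_B<0$. So each $Q_\sigma$ is open in $\Delta$,
and every simplex of a sufficiently fine triangulation lies in some $Q_\sigma$.
In case (iii) there is only one $\sigma$, and $Q_\sigma=\Delta$. In all three
cases Proposition~\ref{prop:cover} applies. \qed
\end{proof}

Let $\pi$ be a pure memoryless strategy of Min. An end component of $\G^\pi$ is
\emph{blocked} if, for some $f\in\Delta$, no component inside it is $f$-falling.
Let $u_\pi(s)$ be the maximal probability of reaching an unblocked MEC from $s$
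in $\G^\pi$.

For a blocked MEC we may take $f$ rational, by (R). By Facts~\ref{fact:bbe}
and~\ref{fact:comp}, $\Low_f$ then has value $0$ in this MEC, viewed as an MDP of
its own. So under every strategy, the runs that eventually stay in it and
satisfy $\Low$ have probability $0$. With Fact~\ref{fact:mdp}(1) this gives
\begin{equation}\label{eq:upper}
\Val^{\Low}(s)\le\sup_\sigma\Pr^{\sigma,\pi}_s(\Low)\le u_\pi(s).
\end{equation}

\begin{lemma}\label{lem:qual}
Every tame game $\H$ has a set $W$ of states and a pure memoryless strategy $\pi$
of Min with the following properties.
\begin{enumerate}
\item From every state of $W$, Max has a strategy that keeps the play in $W$ and
ensures $\Low$ with probability $1$.
\item Every end component of $\H^\pi$ that is not contained in $W$ is blocked.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the number of states, the empty game being trivial. In the
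first alternative of Lemma~\ref{lem:dichotomy}, let $W$ consist of all states.
Otherwise, for some rational $f$, the set $U$ of states in which $\Low_f$ has
value $0$ is non-empty. Let $\pi^*$ be a pure memoryless optimal strategy for
$\Low_f$. By optimality, no edge of $\H^{\pi^*}$ leaves $U$, and no component of
$\H^{\pi^*}$ inside $U$ is $f$-falling.

Put $A_0:=U$. Obtain $A_{k+1}$ from $A_k$ by adding the random states and states
of Min that have some edge into $A_k$, and the states of Max that have all their
edges into $A_k$. Let $A:=\bigcup_kA_k$. The states outside $A$ form a smaller
subgame, which only Max can leave. Take $W$ and $\pi$ for this subgame from the
induction hypothesis. Then item~1 holds in $\H$. Extend $\pi$ by $\pi^*$ on $U$,
and by an edge into $A_k$ on $A_{k+1}\setminus A_k$.

An end component of $\H^\pi$ that avoids $A$ is covered by the induction
hypothesis. One that meets $A_{k+1}$ also meets $A_k$. So an end component that
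meets $A$ meets $U$, and hence lies inside $U$ and is blocked. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:dec}.}
Item~1 follows from Lemma~\ref{lem:dichotomy} and $\Low\subseteq\Low_f$.

For item~2, let $u:=\Val^{\Low}$ in $\G$. Let $\H$ be obtained by deleting the
edges of Min along which $u$ increases, and fix $\delta>0$ such that $u$
increases by at least $\delta$ along each deleted edge. Take $W$ and $\pi$ from
Lemma~\ref{lem:qual} for $\H$. Note that $\H^\pi=\G^\pi$.

We claim that $u=1$ on $W$. Otherwise, let $s$ minimize $u$ on $W$, so that
$u(s)<1$. From $s$, Max follows his strategy for $\H$ until Min uses a deleted
edge. Such an edge starts in $W$, so it ends in a state of value at least
$u(s)+\delta$. There Max switches to a $\delta/2$-optimal strategy. Almost all
runs without a deleted edge satisfy $\Low$. So Max guarantees at least
$\min(1,u(s)+\delta/2)>u(s)$, a contradiction.

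Hence $u=1$ on every unblocked MEC of $\G^\pi$. In $\G^\pi$ the process $u(v_n)$ is
a non-negative supermartingale under every strategy of Max. So a state with
$u=1$ is reached from $s$ with probability at most $u(s)$, and $u_\pi\le u$. By
\eqref{eq:upper}, $\pi$ is optimal, and
\begin{equation}\label{eq:formula}
\Val^{\Low}(s)=\min_{\pi'}u_{\pi'}(s),
\end{equation}
where $\pi'$ ranges over pure memoryless strategies. The right side is a
reachability value of an MDP, so it is rational and has polynomial bit length.

For item~3, we check by linear programming whether a MEC is blocked. The first
two cases use the minimax theorem and Fact~\ref{fact:mdp}(2).
\begin{itemize}
\item[(i)] The MEC is blocked iff some $f\in\Delta$ has $f\cdot\mu_B>0$ for all
its components $B$. This holds iff none of its flows has drift ${\le}0$ in all
coordinates.
\item[(ii)] It is blocked iff some $f\in\Delta$ has $f\cdot\mu_B\ge0$ for all its
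components $B$. This holds iff none of its flows has drift ${<}0$ in all
coordinates.
\item[(iii)] It is a single component $B$. It is blocked iff $\mu_B$ has a
positive coordinate, or there are $f\in\Delta$ and $h:V\to\R$ with
$f\cdot r(e)=h(v)-h(v')$ for each edge $e$ of $B$, from $v$ to $v'$.
\end{itemize}
So $u_\pi$ is computable in polynomial time, which settles noisy maximizing
MDPs. By \eqref{eq:formula}, guessing $\pi$ certifies that the value is ${<}\nu$
(or ${\le}\nu$). This proves membership in \coNP{}.

For hardness, take a formula in conjunctive normal form. Use one counter for
each literal and one more counter $0$, and write $\mathbf 1_i$ for the unit
vector of counter $i$. The minimizing MDP passes cyclically through one station
for each variable and one for each clause. The station of a variable $x$ is the
coin $\mathbf 1_x+\mathbf 1_{\neg x}-\mathbf 1_0$. At the station of a clause, Min
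selects one of its literals $\ell$, and the coin $\mathbf 1_{\neg\ell}$ is tossed.

A pure memoryless strategy induces one component, with drift $0$. This component
is $f$-flat iff $f_x+f_{\neg x}=f_0$ for all variables $x$ and $f_{\neg\ell}=0$ for
all selected literals $\ell$. Any such $f\in\Delta$ has $f_0>0$, so no two
selected literals are complementary. Conversely, given a satisfying assignment,
select true literals and let $f$ be uniform on counter $0$ and the true
literals. By \eqref{eq:formula}, the value is $0$ if the formula is satisfiable,
and $1$ otherwise. \qed

\begin{corollary}\label{cor:mp}
In a noisy game, $\Low$ has the same value as the objective that
$\limsup_nS_n/n\le0$ holds in every coordinate.
\end{corollary}

\begin{proof}
The complement of the latter objective is a finite union of tail submixing
objectives \cite[Appendix~A.1]{BBE10}, and hence is tail and submixing. For such
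objectives the player who seeks them, here Min, has a pure memoryless optimal
strategy~\cite{GK23}. In the MDP $\G^\pi$, the value of the mean-payoff objective
is the maximal probability of reaching a MEC that has a flow with drift ${\le}0$
in all coordinates~\cite{BBCFK14}. By case~(i) above this is $u_\pi$, and
\eqref{eq:formula} applies. \qed
\end{proof}

\paragraph{The game of Theorem~\ref{thm:two}.}
The game has one state $s$ of Max, to which the play returns after each of his
three actions:
\begin{itemize}
\item \emph{pass}: Min chooses whether the coin $(1,0)$ or the coin $(0,1)$ is
tossed;
\item \emph{toss 1}: the reward is $(0,1)$, and then the coin $(1,0)$ is tossed;
\item \emph{toss 2}: the reward is $(1,0)$, and then the coin $(0,1)$ is tossed.
\end{itemize}
Always passing is $f$-good when $f_1,f_2>0$, and the other two actions are good
for the two endpoints of $\Delta$. This covers $\Delta$, but not by closed sets.
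Min wins by always tossing the coin of the smaller counter, so that passing
never lowers the larger one. To lower it by $R$, Max needs about $R^2$ tosses of
his own, and therefore a gap of about $R^2$ between the counters. Such gaps are
too rare. The proof is in Appendix~\ref{app:two}.

\section{Undecidability}\label{sec:undec}

We now prove Theorem~\ref{thm:undec}. A \emph{machine} is a finite directed graph
with an initial node and an accepting node, in which every node has an outgoing
edge. Each edge carries a set $T\subseteq\{1,2\}$ and an update
$\delta\in\{-1,0,1\}^2$. The machine has two integer counters $c_1,c_2$, initially
$0$. An edge may be taken if $c_i=0$ for all $i\in T$, and it adds $\delta$ to the
counters. The machine \emph{accepts} if some legal sequence of edges reaches the
accepting node. Acceptance is undecidable, by a routine encoding of Minsky
machines (Appendix~\ref{app:machine}). Fix a machine $\M$.

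\paragraph{The game.}
We describe rewards by their effect on four integer \emph{registers}
$y=(y_1,\dots,y_4)$ and an integer \emph{level} $z$. The five counters are
\[
z+y_1,\quad z+y_2,\quad z+y_3,\quad z+y_4,\quad z-y_1-y_2-y_3-y_4 .
\]
Let $\|y\|$ be the maximum norm. The five numbers added to $z$ sum to $0$, so
\begin{equation}\label{eq:norm}
\max S_n\ge z+\|y\|/4,\qquad\text{and}\qquad\max S_n=z\ \text{ if }y=0 .
\end{equation}
The control state records an assignment of the names $p,x_1,x_2,a$ to the four
registers. Bold letters denote the corresponding unit vectors. The play is
divided into \emph{rounds}, which are built from the following gadgets.
\begin{itemize}
\item $\Shift(w)$, for a non-zero vector $w$, consists of two consecutive states
of Max, with self-loops that add $w$ and $-w$ to $y$, respectively. Max thus adds
an integer multiple of $w$ of his choice. If he stays forever, then
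$\|y\|\to\infty$.
\item $\Test(u)$, for a register $u$, is a state of Min. He either lets the round
continue or \emph{challenges}. A challenge starts a new round, with the names
permuted in a fixed way so that the tested register is now called $a$.
\item $\Move(u,w)$ is $\Shift(w-\mathbf u)$ followed by $\Test(u)$. Max is
supposed to empty $u$, adding $w$ for each unit removed.
\item The \emph{lottery} is a loop with three stages. First, Max either does
nothing or \emph{bets}. A bet adds $1$ to $p$ and a fair $\pm1$ to $z$. Next, a
fair $\pm1$ is added to $p$. Finally, Min either repeats the loop or leaves it.
\end{itemize}
The game starts with the first round, and each round runs as follows.
\begin{enumerate}
\item $\Shift(\mathbf p)$, $\Shift(\mathbf x_1)$, $\Shift(\mathbf x_2)$.
\item The lottery.
\item $\Test(a)$, $\Test(x_1)$, $\Test(x_2)$.
\item A simulation of $\M$ from its initial node. At the accepting node the play
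enters a sink that decreases $z$ forever. At any other node Max picks an outgoing
edge, with label $(T,\delta)$. The play goes through $\Test(x_i)$ for each
$i\in T$, and then through
\[
\begin{array}{ll}
\Move(x_1,\mathbf a), & \Move(a,2\mathbf x_1),\\
\Move(x_2,\mathbf a), & \Move(a,2\mathbf x_2),\\
\Move(p,\mathbf a),\quad & \Move(a,2\mathbf p+2\delta_1\mathbf x_1+2\delta_2\mathbf x_2),
\end{array}
\]
row by row. It continues at the target node of the edge.
\end{enumerate}
The intended invariant is $x_i=c_ip$. The unit $p$ doubles with every simulated
edge, and this will keep small errors from accumulating.

\begin{lemma}\label{lem:yes}
If $\M$ accepts, then Max can ensure $\Low$ with probability $1$.
\end{lemma}

\begin{proof}
In step~1, Max sets $p,x_1,x_2$ to $0$. In the lottery he bets exactly when
$p=0$. In step~4 he follows a fixed accepting sequence of edges, and he empties
$u$ in each $\Move(u,w)$.

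Suppose that a round starts with $a=0$, as the first one does. The six moves
replace $(p,x_1,x_2)$ by $2(p,x_1+\delta_1p,x_2+\delta_2p)$ and leave $a=0$. So
$x_i=c_ip$ holds before each simulated edge, whatever value the lottery gave to
$p$. Hence every tested register is $0$, and the next round, if there is one,
also starts with $a=0$. It follows that $y=0$ whenever Max bets.

Runs that reach the sink satisfy $\Low$. Any other run has infinitely many rounds
or an infinite lottery. Each round contains a bet, because its lottery starts
with $p=0$. In an infinite lottery, $p$ performs a simple random walk between
bets, so it almost surely returns to $0$ again and again. Thus almost every run
that avoids the sink has infinitely many bets. Observed at the bets, $z$ is a
simple random walk and equals $\max S_n$, by \eqref{eq:norm}. Its $\liminf$ is
almost surely $-\infty$. \qed
\end{proof}

For the converse, put $\rho_k:=2^k$. In the $k$-th round, Min leaves the lottery
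at his first turn with $|p|\ge30\rho_k$. He challenges a test exactly when the
tested register exceeds $\rho_k$ in absolute value. The next two lemmas assume
this strategy.

\begin{lemma}\label{lem:robust}
In every round $k$, each edge of $\M$ whose tests pass unchallenged is legal.
Moreover, $\|y\|\ge2^t\rho_k$ holds from the end of the lottery until the end of
the round, where $t$ is the number of edges simulated completely so far.
\end{lemma}

\begin{proof}
Write $\rho:=\rho_k$. Consider a completed row of two moves, the first of which
is $\Move(u,\mathbf a)$. Let $u^0,a^0$ be the values of $u,a$ before the row, $u^1$
the value of $u$ after the first move, and $a^2$ the value of $a$ after the second.
Each of $a^0,u^1,a^2$ has passed a test, so it is at most $\rho$ in absolute
value. The second move applies its shift vector with multiplicity
\[
m=u^0+a^0-u^1-a^2 .
\]
Hence $|m-u^0|\le3\rho$, and the final value $u^1+2m$ of $u$ is within $5\rho$ of
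$2u^0$. The third row also adds $2\delta_im$ to $x_i$.

Let $p_t$ and $x_{i,t}$ be the register values after $t$ edges, and let $c_{i,t}$
be the sum of the first $t$ updates of $c_i$. We have shown that
\[
|p_{t+1}-2p_t|\le5\rho,\qquad
|x_{i,t+1}-2x_{i,t}-2\delta_ip_t|\le11\rho .
\]
Since $|p_0|\ge30\rho$, the first bound gives $|p_t|\ge25\cdot2^t\rho$. Put
$\eps_t:=x_{i,t}-c_{i,t}p_t$. Step~3 ensures $|\eps_0|\le\rho$. Since
$|c_{i,t+1}|\le t+1$, we get $|\eps_{t+1}|\le2|\eps_t|+(11+5(t+1))\rho$, and so
\[
|\eps_t|\le2^t\rho\,\Big(1+\sum_{j\ge1}(11+5j)2^{-j}\Big)=22\cdot2^t\rho .
\]
If $c_{i,t}\ne0$, then $|x_{i,t}|\ge|p_t|-|\eps_t|>\rho$, and a test of $x_i$ is
challenged. This proves the first claim.

For the second, $p$ equals $p_t$ until the third row of the next edge begins.
During the first move of that row, $p+a$ is constant, with absolute value at
least $|p_t|-\rho$. During the second move, $p+2a$ is constant, with absolute
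value at least $2|p_t|-3\rho$. In each case $\|y\|\ge|p_t|/3\ge2^t\rho$. \qed
\end{proof}

\begin{lemma}\label{lem:no}
If $\M$ does not accept, then against every strategy of Max, almost surely
$\|y\|\to\infty$ and $\max S_n\to\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:robust}, the sink is never reached. So $z$ changes only through
bets, and it is a martingale.

Consider the lottery of round $k$, and put $L:=30\rho_k$. Bets only increase $p$.
So the lottery ends at the latest when $2L$ consecutive fair steps of $p$ go up,
and it is almost surely finite. If Min does not leave after the first pass, then
$|p|<L$ at that moment, and $-L\le p\le L+1$ at all his later turns. Along these
turns, $p$ minus the number of bets is a martingale. By optional stopping, the
expected number of bets after the first pass is at most $2L$.

The expected number of bets in rounds $1,\dots,k$ is therefore at most
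\[
\sum_{j\le k}(60\cdot2^j+1)\le121\cdot2^k .
\]
This number bounds the second moment of $z$, stopped at the end of round $k$. By
Doob's inequality, $|z|$ reaches $2^{3k/4}$ during the first $k$ rounds with
probability at most $121\cdot2^{-k/2}$. By the Borel--Cantelli lemma, almost
surely this happens for only finitely many $k$.

Suppose that there are infinitely many rounds. Round $k\ge2$ begins with
$|a|>\rho_{k-1}$, and steps~1 and~2 do not change $a$. After the lottery,
Lemma~\ref{lem:robust} applies. So $\|y\|\ge2^{k-1}$ throughout round $k$. By
\eqref{eq:norm}, for all large $k$ we have $\max S_n\ge2^{k-3}-2^{3k/4}$ throughout
round $k$. This tends to $\infty$.

Suppose instead that some round is the last. Almost surely its lottery is not
infinite, so $z$ is eventually constant. Either Max stays in a shift forever, or
infinitely many edges are simulated. In both cases $\|y\|\to\infty$, in the second
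by Lemma~\ref{lem:robust}. Again \eqref{eq:norm} gives $\max S_n\to\infty$. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:undec}.}
The game is finite and computable from $\M$. By Lemmas~\ref{lem:yes}
and~\ref{lem:no}, case~1 holds if $\M$ accepts, and case~2 holds otherwise. The
two cases exclude each other. \qed

\begin{corollary}\label{cor:polya}
Given a $4$-counter SSG and an initial state, it is undecidable whether Max can
ensure $\liminf_n\|S_n\|<\infty$ with probability $1$. This holds even under the
promise that otherwise Min can ensure $\|S_n\|\to\infty$ with probability $1$.
\end{corollary}

\begin{proof}
Use the same game, with the registers as counters. If $\M$ accepts, then under
the strategy of Lemma~\ref{lem:yes}, almost surely $y$ is eventually constant or
is $0$ infinitely often. Otherwise Lemma~\ref{lem:no} applies. \qed
\end{proof}

\begin{thebibliography}{99}

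\bibitem{BBDGS18} C.~Baier, N.~Bertrand, C.~Dubslaff, D.~Gburek, O.~Sankur.
Stochastic shortest paths and weight-bounded properties in Markov decision
processes. LICS 2018.

\bibitem{Bla56} D.~Blackwell. An analog of the minimax theorem for vector
payoffs. Pacific J. Math. 6, 1956.

\bibitem{BBCFK14} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Chatterjee, V.~Forejt,
A.~Ku\v{c}era. Markov decision processes with multiple long-run average
objectives. Log. Methods Comput. Sci. 10(1), 2014.

\bibitem{BBE10} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Etessami. One-counter stochastic
games. FSTTCS 2010. Full version: arXiv:1009.5636.

\bibitem{BBEK13} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Etessami, A.~Ku\v{c}era.
Approximating the termination value of one-counter MDPs and stochastic games.
Inf. Comput. 222, 2013.

\bibitem{BBEKW10} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Etessami, A.~Ku\v{c}era,
D.~Wojtczak. One-counter Markov decision processes. SODA 2010.

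\bibitem{CD16} K.~Chatterjee, L.~Doyen. Perfect-information stochastic games
with generalized mean-payoff objectives. LICS 2016. arXiv:1604.06376.

\bibitem{CDRR15} K.~Chatterjee, L.~Doyen, M.~Randour, J.-F.~Raskin. Looking at
mean-payoff and total-payoff through windows. Inf. Comput. 242, 2015.

\bibitem{CV13} K.~Chatterjee, Y.~Velner. Hyperplane separation technique for
multidimensional mean-payoff games. CONCUR 2013.

\bibitem{Chu01} K.~L.~Chung. A Course in Probability Theory, 3rd ed. Academic
Press, 2001.

\bibitem{dA97} L.~de~Alfaro. Formal Verification of Probabilistic Systems. PhD
thesis, Stanford University, 1997.

\bibitem{GH10} H.~Gimbert, F.~Horn. Solving simple stochastic tail games. SODA
2010.

\bibitem{GK23} H.~Gimbert, E.~Kelmendi. Submixing and shift-invariant stochastic
games. Int. J. Game Theory 52, 2023. arXiv:1401.6575.

\bibitem{HM01} S.~Hart, A.~Mas-Colell. A general class of adaptive strategies.
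J. Econ. Theory 98, 2001.

\bibitem{JLS15} M.~Jurdzi\'nski, R.~Lazi\'c, S.~Schmitz. Fixed-dimensional energy
games are in pseudo-polynomial time. ICALP 2015. Full version:
arXiv:1502.06875.

\bibitem{Mar98} D.~A.~Martin. The determinacy of Blackwell games. J. Symb. Logic
63, 1998.

\bibitem{Min67} M.~Minsky. Computation: Finite and Infinite Machines.
Prentice-Hall, 1967.

\bibitem{PPS13} Y.~Peres, S.~Popov, P.~Sousi. On recurrence and transience of
self-interacting random walks. Bull. Braz. Math. Soc. 44, 2013.

\bibitem{Put94} M.~L.~Puterman. Markov Decision Processes. Wiley, 1994.

\bibitem{SS93} N.~Shimkin, A.~Shwartz. Guaranteed performance regions in
Markovian systems with competing decision makers. IEEE Trans. Autom. Control 38,
1993.

\bibitem{Vel15} Y.~Velner. Robust multidimensional mean-payoff games are
undecidable. FoSSaCS 2015. arXiv:1410.5703.

\bibitem{VCDHRR15} Y.~Velner, K.~Chatterjee, L.~Doyen, T.~A.~Henzinger,
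A.~Rabinovich, J.-F.~Raskin. The complexity of multi-mean-payoff and
multi-energy games. Inf. Comput. 241, 2015.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

On $\Delta$ every affine function is linear. So we can write
\[
P_j=\{f\in\Delta\mid\ell\cdot f\ge0\text{ for all }\ell\in L_j\}
\]
with finite sets $L_j\subseteq\R^d$. Put $L:=\bigcup_jL_j$ and
$\psi(f):=\sum_{\ell\in L}|\ell\cdot f|$. The hyperplanes $\ell\cdot f=0$ cut
$\Delta$ into finitely many polytopes, on each of which $\psi$ is linear. Let
$\Gamma$ be the set of their vertices, and define
\[
\Phi_0(x):=\max_{f\in\Delta}\big(f\cdot x-\psi(f)\big)
=\max_{g\in\Gamma}\big(g\cdot x-\psi(g)\big).
\]
Since $\psi$ is bounded on $\Delta$, the difference $\Phi_0(x)-\max x$ is bounded.
For $g\in\Gamma$, let $K_g$ be the closed polyhedron of all $x$ at which $g$
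attains the maximum.

Say that $g$ and $g'$ \emph{conflict} if $\ell\cdot g$ and $\ell\cdot g'$ have
strictly opposite signs for some $\ell\in L$. In that case
$\psi((g+g')/2)<(\psi(g)+\psi(g'))/2$. So $g$ and $g'$ cannot both be maximizers,
and $K_g\cap K_{g'}=\emptyset$. Disjoint closed polyhedra are at positive
distance, because their Minkowski difference is a closed polyhedron that misses
$0$. Choose $\eta>0$ such that, for each conflicting pair, any point of $K_g$ is
at distance more than $4\eta$ from any point of $K_{g'}$.

Fix $x$, and let $\Gamma_x$ be the set of $g$ for which $K_g$ meets the closed ball
of radius $2\eta$ around $x$. No two elements of $\Gamma_x$ conflict. Choose $j(x)$
such that $P_{j(x)}$ contains the barycentre of $\Gamma_x$. Each
$\ell\in L_{j(x)}$ is non-negative at the barycentre and does not take both signs
on $\Gamma_x$. So it is non-negative on all of $\Gamma_x$. Hence the convex hull of
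$\Gamma_x$ lies in $P_{j(x)}$.

Let $\Phi:=\Phi_0*\varphi$, where $\varphi$ is a smooth probability density
supported in the ball of radius $\eta$ around $0$. The function $\Phi_0$ is
Lipschitz, and at almost every point its gradient is some $g$ whose polyhedron
$K_g$ contains that point. So for $|x'-x|\le\eta$, the vector
$\nabla\Phi(x')=(\nabla\Phi_0*\varphi)(x')$ lies in the convex hull of $\Gamma_x$.
This proves item~2. Item~1 holds because $|\Phi-\Phi_0|\le\eta$, and because the
second derivatives of $\Phi$ are convolutions of the bounded first derivatives of
$\Phi_0$ with the integrable first derivatives of $\varphi$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

Consider the game described at the end of Section~\ref{sec:dec}. Every action
returns to $s$ within a bounded number of steps. So all states have the same
values, and it suffices to observe the counters $(x,y)$ at the visits to $s$.
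Every $f\in\Delta$ has an $f$-good strategy. By Facts~\ref{fact:bbe}
and~\ref{fact:comp}, $\Low_f$ has value $1$ for rational $f$.

\paragraph{The value of $\Low$ is $0$.}
After each pass, Min tosses the coin of the smaller counter, breaking ties
arbitrarily. For $x>0$ put $g(x,y):=(4x-y)/x^2$. When $\max(x,y)>0$, put
\[
F(x,y):=g\big(\max(x,y),\min(x,y)\big)\ \ge\ 3/\max(x,y).
\]
Let $\Omega$ be the region where $F$ is defined and at most $1/10$. We show that
from a point of $\Omega$, no action increases the expectation of $F$. By symmetry
assume $x\ge y$. Then $x\ge30$ and $|y|\le x^2/10$.
\begin{itemize}
\item \emph{Pass, with $x>y$.} The new value is $g(x,y\pm1)$, whose mean is
$g(x,y)$.
\item \emph{Pass, with $x=y$.} The new value is $g(x,x-1)$ or $g(x+1,x)$. The
expected change is
\[
\frac12\Big(\frac1{x^2}+\frac1{(x+1)^2}-\frac3{x(x+1)}\Big)\le0 .
\]
\item \emph{Toss 2.} The new value is $g(x+1,y\pm1)$, whose mean is $g(x+1,y)$.
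This is at most $g(x,y)$, since $\partial g/\partial x=(2y-4x)/x^3$ is negative
for $x\ge y$ and $x>0$.
\item \emph{Toss 1.} The new counters are $(x\pm1,y+1)$. For $0<\alpha<\beta$, the
inequality $g(\beta,\alpha)\le g(\alpha,\beta)$ is equivalent to
$\alpha^2+\beta^2\le3\alpha\beta$, and so it holds when $\beta\le2\alpha$. Hence the
new value is at most $g(x\pm1,y+1)$, even if the counters change order. The mean
of this bound, minus $g(x,y)$, equals
\[
\frac{4(x^2-1)/x-y(3-x^{-2})-x^2-1}{(x^2-1)^2}
\ \le\ \frac{4x+3|y|-x^2}{(x^2-1)^2}\ <\ 0 .
\]
\end{itemize}
So $F$, stopped on leaving $\Omega$, is a non-negative supermartingale.

Start both counters at $K\ge30$ instead of $0$. This changes neither Min's
strategy nor the event $\Low$. Initially $F=3/K$, so $\Omega$ is left with
probability at most $30/K$. A run that stays in $\Omega$ does not satisfy $\Low$.
As $K$ is arbitrary, $\Low$ has probability $0$ against every strategy of Max.

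\paragraph{Finite memory is useless for Min.}
Fix a finite-memory strategy of Min. Its memory states at the visits to $s$ form
a finite MDP, with the three actions of Max. Max can almost surely reach a
bottom strongly connected component of the graph of this MDP. Inside it, fix a
BSCC $B$ of the Markov chain in which he always passes. From now on he can
return to $B$ almost surely whenever he wishes.

It suffices to find $q>0$ and, for each large $R$, an almost surely finite attempt
that starts anywhere in $B$ and lowers both counters by $R$ with probability at
least $q$. Repeated attempts, as in the proof of Proposition~\ref{prop:cover},
then ensure $\Low$ almost surely.

If both coins occur in $B$, Max passes $R^2$ times. The two counters are
martingales that never move in the same step, and each moves with a positive
limiting frequency. By the martingale central limit theorem, their changes,
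divided by $R$, converge in distribution to independent non-degenerate centred
Gaussians. This gives the bound.

Otherwise, by symmetry, only the coin $(1,0)$ occurs in $B$. Max passes until the
first counter has dropped by $R^2+R$. This happens almost surely and leaves the
second counter unchanged. He then plays \emph{toss 2} exactly $R^2$ times. The
first counter ends $R$ below its starting value. The second makes $R^2$ steps of a
simple random walk, so it drops by at least $R$ with probability bounded away
from $0$. \qed

\subsection{Acceptance of machines is undecidable}\label{app:machine}

Halting is undecidable for programs with one positive integer variable $n$,
initially $1$, whose instructions multiply $n$ by a constant, divide it exactly by
a constant, or branch on its divisibility by a constant~\cite{Min67}. A machine
keeps $(c_1,c_2)=(n,0)$ between instructions. Larger updates are split into unit
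steps, and nodes without successors get a self-loop.

For positive constants $b,b'$, consider the following routine. Add $(-b,b')$ any
number of times and test $c_1=0$. Then add $(1,-1)$ any number of times and test
$c_2=0$. The routine can be completed exactly when $b$ divides $n$, and it then
leaves $(nb'/b,0)$. This implements multiplication, division, and the branch in
which $b$ divides $n$.

For the other branch, guess $0<i<b$, add $(-i,i)$, and run the routine with
$b'=b$. This can be completed exactly when $n\equiv i\pmod b$, and it restores
$(n,0)$. Hence the machine accepts if and only if the program halts. \qed

\end{document}
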